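# Stochastic Gradient Methods under Unknown Markov-Chain Sampling Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider smooth non-convex optimization with gradients of variance $\sigma^2$ sampled along a Markov chain. Even (2023) proved the rate $\tau_{\rm mix}L\Delta/T+\sqrt{\tau_{\rm mix}L\Delta\sigma^2/T}$ for Markov-chain SGD, and the rate $\tau_{\rm hit}L\Delta/T$ for a method that stores one gradient per state. Up to logarithms, we prove the rate
$$\inf_{0<\alpha\le1/2}\Big\{\alpha\sigma^2+H(\alpha)\frac{L\Delta}{T}\Big\},$$
where $H(\alpha)$ is the largest expected time to hit a set of stationary mass at least $\alpha$. This rate recovers both expressions and can be polynomially smaller than their minimum. Our algorithm never observes the state and is told nothing about the chain, and the bound does not involve the number of states. On every chain, the rate is nevertheless optimal among black-box procedures that know the chain and see its states, up to logarithms and an additive term of order $\tau_{\rm mix}L\Delta/T$. For data from a hidden Markov model, the noise term is that of i.i.d. sampling.

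## 1. Introduction

Let $(v_s)_{s\ge0}$ be an irreducible Markov chain on a finite set $\mathcal V$, with transition matrix $P$ and stationary law $\pi$. We look for an approximate stationary point of
$$f(x)=\mathbb E_{v\sim\pi}[f_v(x)],\qquad x\in\mathbb R^d,$$
when only $f_{v_s}$ can be accessed at time $s$. Cost is measured by the number $T$ of steps of the chain.

The basic method is MC-SGD, $x_{s+1}=x_s-\gamma\nabla f_{v_s}(x_s)$. For smooth $f_v$ with bounded gradient dissimilarity, Theorem 2 of Even (2023) gives
$$\mathbb E\|\nabla f(\hat x_T)\|^2=\tilde O\Big(\frac{\tau_{\rm mix}L\Delta}{T}+\sqrt{\frac{\tau_{\rm mix}L\Delta\sigma^2}{T}}\Big).\tag{1}$$
Keeping one sample per mixing time gives the same rate. We ask how much more can be extracted from a given chain, and whether one must know the chain to extract it.

### 1.1 Token algorithms

When the chain is a random walk on a network, $T$ counts communications. The MC-SAG method of Even (2023, Theorem 5) keeps a gradient at each node and has rate $\tilde O(\tau_{\rm hit}/T)$. Powell and Lyu (2024) replace $\tau_{\rm hit}$ by the target time. Both times are at least of order $|\mathcal V|$, so these bounds say nothing about shorter runs.

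Even's Theorem 1 is a lower bound of order $(\tau_{\rm hit}/T)^2$. Sun and Wei (2025a) prove that reaching gradient norm $\varepsilon$ can require $\Omega(\varepsilon^{-4})$ samples on countable chains and $\Omega(\varepsilon^{-2})$ on finite ones. They also give a variance-reduced method that nearly matches the latter bound.

### 1.2 Streaming data from an unknown chain

In time series and reinforcement learning, $P$ is unknown, the state may be hidden, and no state need be visited twice. Dorfman and Levy (2022) obtain a rate of type (1) without knowing $\tau_{\rm mix}$, for bounded losses and gradients. Beznosikov et al. (2023) obtain (1) for uniformly bounded noise when only $f$ is smooth.

With smoothness assumptions on the components, recursive variance reduction gives complexities of order $\varepsilon^{-3}$, multiplied by at least one factor $\tau_{\rm mix}$ (Sun and Wei, 2025b; Peng, 2026, for constrained problems). In all these bounds the mixing time multiplies the noise.

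## 2. Markov chains preliminaries

For a scalar- or vector-valued function $g$ on $\mathcal V$, write $\pi(g)=\sum_v\pi_vg(v)$ and $\|g\|_\pi^2=\pi(\|g\|^2)$. The letters $c,C$ denote positive absolute constants.

Let $\tau_A=\inf\{s\ge1:v_s\in A\}$ and $\tau_{\rm hit}=\max_{v,w}\mathbb E_v\tau_{\{w\}}$. From now on, $\tau_{\rm mix}$ is the mixing time at total variation distance $1/4$, which is no larger than the one in (1). We assume neither reversibility nor aperiodicity.

**Definition 1 (Hitting times of sets).** For $0<\alpha\le1/2$, let
$$H(\alpha)=\max_{v\in\mathcal V}\ \max_{A:\,\pi(A)\ge\alpha}\mathbb E_v\tau_A,\qquad H_0=H(1/2).$$

These quantities were related to mixing by Oliveira (2012) and Peres and Sousi (2015). They satisfy
$$H_0\le4\tau_{\rm mix},\qquad 1\le H(\alpha)\le\min\{2H_0/\alpha,\ \tau_{\rm hit}\}.\tag{2}$$
The first bound holds because a set of mass at least $1/2$ is hit within $\tau_{\rm mix}$ steps with probability at least $1/4$. For the bound $2H_0/\alpha$, let $H'$ be defined like $H$ but with hitting allowed at time zero, so that $H'\le H\le H'+1$. Griffiths et al. (2014) prove that $H'(\alpha)\le H'(1/2)/\alpha$.

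A *segment* $S$ of length $t$ is a list of $t$ consecutive states, and $S(g)$ is the average of $g$ over it. It is *stationary* if its first state has law $\pi$. A *$t$-gap* is an independent geometric number of steps, with values in $\{0,1,\dots\}$ and mean $t$.

## 3. Contributions

We work under one assumption.

**Assumption 1.** Each $f_v$ is differentiable, $f$ is $L$-smooth, and
$$\sum_v\pi_v\|\nabla f_v(x)-\nabla f(x)\|^2\le\sigma^2\quad\text{for all }x,\qquad \Delta\ge f(x_0)-\inf f+\sigma^2/L.$$

This follows from the hypotheses of Even's Theorem 2, where $\Delta$ includes the larger term $\sigma_{\max}^2/L$. Define
$$\mathcal R(T)=\inf_{0<\alpha\le1/2}\Big\{\alpha\sigma^2+H(\alpha)\frac{L\Delta}{T}\Big\}.$$

Our main result, Theorem 3 in Section 6, is that **one algorithm, given only $L,\Delta,T$ and gradient values, attains $\tilde O(\mathcal R(T))$ on every chain.** Section 4 shows that knowing the chain cannot improve this by more than logarithms, unless $\mathcal R(T)$ is already below a constant times the first term of (1).

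The obstacle is that, on an unknown chain, estimating a single mean to squared error $\alpha\sigma^2$ can take of order $\tau_{\rm mix}/\alpha$ steps, even when $H(\alpha)$ is far smaller. Section 5 shows that this cost can be shared across an adaptively chosen sequence of means. The gradients at earlier iterates are used to reweight new samples, and $P$ is never estimated.

## 4. Oracle complexity lower bounds under Markov chain sampling

We use the black-box procedures of Even (2023). Their memory starts from $\mathcal M_0=\{x_0\}$ and evolves as
$$\mathcal M_{s+1}=\operatorname{Span}\{x,\nabla f_{v_s}(x):x\in\mathcal M_s\}.$$
The output $x_T$ lies in $\mathcal M_T$. In particular, the current function may be queried at several points.

Procedures may be randomized, and may use $P$ and the states. We call a procedure *blind* if it uses only $x_0,L,\Delta,T$, its own randomness and the gradients it receives.

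**Theorem 1.** Fix the chain, $T\ge1$, $x_0=0$ and $L\Delta\ge2\sigma^2>0$. In each case below, there are functions satisfying Assumption 1 on which every black-box procedure obeys the stated bound, from any initial state.

1. If $\pi(A),\pi(B)\ge\alpha$ and $\mathbb P_v(\tau_A\ge h)\ge1/4$ for all $v\in B$, where $\alpha,h>0$, then
$$\mathbb E\|\nabla f(x_T)\|^2\ge c\min\{\alpha\sigma^2,\ hL\Delta/T\}.$$
2. If $\mathcal R(T)\ge4H_0L\Delta/T$, then $\mathbb E\|\nabla f(x_T)\|^2\ge c\,\mathcal R(T)$.

The proof, in Appendix B, combines Even's alternation between two locations with the constructions of Carmon et al. (2020) and Arjevani et al. (2023).

**Remark 1 (Blind procedures need the term $\sigma^2/L$).** This follows from the classical two-point argument. Let $T\ge\tau\ge1$ and $\theta=\pm\sqrt{\tau/(8T)}$. On $\{-1,1\}$, let the chain leave $v$ with probability $(1-\theta v)/(4\tau)$, and put $f_v(x)=Lx^2/2-\sigma vx$. Then $\nabla f(x)=Lx-\sigma\theta$ and $H(\alpha)\le8\tau$ for all $\alpha$.

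From a common initial state, the two path laws have relative entropy at most $4\theta^2T/\tau=1/2$, hence total variation distance at most $1/2$. A blind procedure therefore has $\mathbb E\|\nabla f(x_T)\|^2\ge\tau\sigma^2/(32T)$ for one of the signs. Yet $f(0)-\inf f$ is only $\tau\sigma^2/(16LT)$.

## 5. Analysis of Markov-chain calibration

We first study an estimation problem with $K$ rounds. In round $k$, a function $g_k:\mathcal V\to\mathbb R^d$ is chosen, possibly depending on everything that happened earlier. Its mean $\mu_k=\pi(g_k)$ must be estimated before the next round.

We may draw new segments of length $t$ and evaluate $g_1,\dots,g_k$ on them. A function can never be evaluated on a segment drawn before it was chosen.

### 5.1 Matching a segment with a block

A *block* $u=(u_1,\dots,u_{Nt})$ is the concatenation of $N$ segments. For $w\in\mathbb R^{Nt}$, write $w[g]=\sum_sw_sg(u_s)$. Let $\mathcal W$ be the set of vectors $w$ whose entries sum to one. Negative entries are allowed.

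**Proposition 1.** There is an absolute constant $C_1\ge64$ such that the following holds. Let $0<\alpha\le1/2$, $t\ge2H(\alpha)$ and $N\ge C_1\ln^3(6/\alpha)$. Let $S$ and the $N$ segments of a block be independent and stationary. Then there is a random $w^*\in\mathcal W$, depending on $S$ and the block, such that $t\,\mathbb E\|w^*\|^2\le C$ and, for every vector-valued $g$,
$$\mathbb E\|w^*[g]-S(g)\|\le C\sqrt\alpha\,\ln(6/\alpha)\,\|g-\pi(g)\|_\pi.$$

The proof is in Appendix C. The weights $w^*$ depend on $P$ and on the states. They serve only as a comparator in the analysis.

### 5.2 Learning the weights

Fix $\rho>0$. Given a block, a segment $S$ and $a\ge0$, let $w_a(S)$ be the minimizer over $\mathcal W$ of
$$\mathcal E_a(w)=\rho t\|w\|^2+\Big(\sum_{i=1}^a\|w[g_i]-S(g_i)\|^2\Big)^{1/2}.\tag{3}$$
These weights make the block imitate $S$ on the first $a$ functions. The vector $w_0$ is uniform.

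Since $\mathbb E S(g_k)=\mu_k$, we would like to use the expectation of $w_k(S)$ over $S$. We estimate it by splitting it into dyadic increments, and averaging longer increments over more segments.

For $a\ge1$, let $m(a)$ be the largest power of two dividing $a$, and put $a^-=a-m(a)$. Let $I(k)$ be the set of positive terms of the sequence $k,k^-,(k^-)^-,\dots$

**Algorithm 1 (Calibration, round $k$).**

1. Draw a collection $\mathcal D_k$ of $m(k)$ new segments. Store $S(g_i)$ for all $S\in\mathcal D_k$ and $i\le k$.
2. Draw a new block and evaluate $g_1,\dots,g_k$ on it.
3. Solving (3) on this block, return $\hat\mu_k=\hat w_k[g_k]$, where
$$\hat w_k=w_0+\sum_{a\in I(k)}\frac1{m(a)}\sum_{S\in\mathcal D_a}\big(w_a(S)-w_{a^-}(S)\big).$$

For $S\in\mathcal D_a$, step 3 needs $S(g_i)$ only for $i\le a$, and these values were stored in round $a$.

**Theorem 2 (Calibration).** Let $\alpha,t,N$ be as in Proposition 1, and suppose that each new segment is stationary and independent of the past. Suppose also that $\|g_k-\mu_k\|_\pi\le\sigma$ for all $k$, and that $\rho\ge\sigma\sqrt{K\alpha}\ln(6/\alpha)$. Put $J=\lfloor\log_2K\rfloor+1$. Then Algorithm 1 uses at most $K(N+J)$ segments, and
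$$\frac1K\sum_{k=1}^K\mathbb E\|\hat\mu_k-\mu_k\|\le C\,\frac{\rho+\sigma\sqrt{NJ}}{\sqrt K}.$$

With the smallest admissible $\rho$ and $N$, the average error is $\tilde O(\sigma\sqrt{\alpha+1/K})$. So $\tilde O(H(\alpha))$ samples per mean give error $\tilde O(\sigma\sqrt\alpha)$ once $K\ge1/\alpha$. The proof is in Appendix D.

The square root in (3) matters. A segment can occasionally stay in a rare region that the block misses, so Proposition 1 controls only the first moment of the mismatch.

Several ingredients have precedents. Reweighting to match auxiliary means is calibration in survey sampling (Deville and Särndal, 1992). Square-root losses appear in Belloni et al. (2011). The dyadic sum follows multilevel Monte Carlo (Giles, 2008) and binary-tree counters (Dwork et al., 2010). The telescoping of optimal values is a "be the leader" argument (Kalai and Vempala, 2005).

## 6. Analysis of calibrated gradient descent

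We apply Algorithm 1 to $g_k(v)=\nabla f_v(x_k)$. As the right segment length is unknown, we try all powers of two and compare the results. Set
$$\ell=\lceil\log_2(8T)\rceil,\qquad N=\lceil C_1\ell^3\rceil,\qquad M=24\ell+1,\qquad\rho=\ell\sqrt{L\Delta},$$
$$T_1=\Big\lfloor\frac{T}{2\ell M}\Big\rfloor,\qquad\kappa=\frac{T_1}{8(\ell+1)(N+\ell)}.$$
Divide time into windows of $T_1$ steps.

**Algorithm 2 (MC-CAL).**

1. For each $t\in\{2,4,8,\dots\}$ with $t\le\kappa$, make $M$ runs, each in a new window. A run sets $K=\lfloor\kappa/t\rfloor$ and $x_1=x_0$, and performs $K$ rounds of
$$x_{k+1}=x_k-\sqrt{\frac{\Delta}{LK}}\ \frac{\hat\mu_k}{\|\hat\mu_k\|}\qquad(0/0=0).$$
Here $\hat\mu_k$ comes from Algorithm 1, and $\ell$ successive $t$-gaps are skipped before each segment. The run's *candidate* is drawn uniformly from $x_1,\dots,x_K$. If the window ends first, the candidate is $x_0$.
2. Put $s=\lfloor T_1/64\rfloor$. In each of $M$ further windows, skip one $s$-gap and read a segment $S$ of length $s$. Record $\|S(\nabla f_\cdot(x))\|$ for every candidate $x$, or $0$ if the window ends first.
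3. Output a candidate $\hat x_T$ whose median record is smallest.

This is a blind black-box procedure, and it uses at most $T$ steps.

**Theorem 3 (MC-CAL).** Let Assumption 1 hold, and let $T\ge2$ satisfy $T\ge CH_0\ln^6T$. For every finite irreducible chain and every initial state,
$$\mathbb E\|\nabla f(\hat x_T)\|^2\le C\ln^4T\inf_{0<\alpha\le1/2}\Big\{\alpha\sigma^2+\frac{H(\alpha)L\Delta\ln^6T}{T}\Big\}=\tilde O(\mathcal R(T)).$$

The proof is in Appendix E. The condition on $T$ corresponds to the condition $T\ge2\tau_{\rm mix}\ln\tau_{\rm mix}$ in Even's Theorem 2.

## 7. Discussion of our results

### 7.1 Comparison with mixing-time and hitting-time rates

By (2),
$$\mathcal R(T)\le C\min\Big\{\frac{\tau_{\rm mix}L\Delta}{T}+\sqrt{\frac{\tau_{\rm mix}L\Delta\sigma^2}{T}},\ \frac{\tau_{\rm hit}L\Delta}{T}\Big\}.$$
Up to logarithms, Theorem 3 thus gives (1) without smoothness of the components and without knowledge of $\tau_{\rm mix}$. It also gives the MC-SAG rate for the objective $f$ without state labels, at the price of including $\sigma^2/L$ in $\Delta$.

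### 7.2 Chains on which the gain is polynomial

In a *hidden Markov model*, the state consists of a regime and an observation. The regimes form an irreducible chain with hitting time $\tau_{\rm reg}$. Given the regimes, the observations are independent, each with a law determined by the current regime. Appendix A shows that $H(\alpha)\le\tau_{\rm reg}+1/\alpha$, which gives the following.

**Corollary 1.** Under the conditions of Theorem 3, on any finite hidden Markov model,
$$\mathbb E\|\nabla f(\hat x_T)\|^2=\tilde O\Big(\frac{\tau_{\rm reg}L\Delta}{T}+\sqrt{\frac{L\Delta\sigma^2}{T}}\Big).$$

For example, let $L,\Delta,\sigma$ be of order one. Take two regimes that switch with probability $\varepsilon^2$, and $|\mathcal V|\ge\varepsilon^{-4}$. Up to logarithms, the guarantees for reaching gradient norm $\varepsilon$ are:

| Guarantee | Number of steps |
|---|---|
| Mixing-time bounds of type (1) | $\varepsilon^{-6}$ |
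| Hitting-time and target-time bounds | at least $\varepsilon^{-6}$ |
| Recursive variance-reduction bounds (Section 1.2) | at least $\varepsilon^{-5}$ |
| Theorem 3 | $\varepsilon^{-4}$ |

The gain also occurs for token algorithms. For the lazy walk on a torus of fixed dimension $r\ge3$, Appendix A gives $H(\alpha)=O(\tau_{\rm mix}\alpha^{2/r-1})$. With $L,\Delta,\sigma$ of order one, the rate is then $(\tau_{\rm mix}/T)^{r/(2r-2)}$. In dimension three, the exponent $1/2$ in (1) becomes $3/4$.

### 7.3 Computational cost and scope

Our bounds count steps of the chain. MC-CAL evaluates each sampled function at all earlier iterates of the run and solves auxiliary convex problems. It therefore needs much more computation and memory than MC-SGD, for which we claim no new rate. We do not treat the Polyak–Łojasiewicz case of Even's theorem.

Theorem 1 concerns Assumption 1. If every $f_v$ is $L$-smooth, variance reduction can beat $\mathcal R(T)$ on some chains. When $\mathcal R(T)<4H_0L\Delta/T$, we do not claim optimality for every chain.

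**Conclusion.** Up to logarithms and the term $H_0L\Delta/T$, the optimal rate for a known chain can be reached from gradient values alone. Whether a bounded number of gradient evaluations per step suffices is left open.

## A. Preliminary results

### A.1 Gaps and segment averages

For an integer $t\ge1$, put $q=t/(t+1)$ and
$$D=I+t(I-P)=(t+1)(I-qP),\qquad G_t=D^{-1}=(1-q)\sum_{j\ge0}q^jP^j.$$
Thus $G_t$ is the transition matrix across a $t$-gap, and $\pi G_t=\pi$.

**Lemma 1.**

(a) Any two rows of $G_t$ are within total variation distance $H_0/(t+1)$. In particular, if $t\ge2H_0$, each row of $G_t^p$ is within $2^{-p}$ of $\pi$.

(b) For a stationary segment of length $t$, $\mathbb E\|S(g)\|^2\le11\,\pi(g\cdot G_tg)$.

(c) If $t\ge2H_0$, a stationary segment of any length $s$ satisfies $\mathbb E\|S(g)-\pi(g)\|^2\le110\,(t/s)\|g-\pi(g)\|_\pi^2$.

*Proof.* (a) Assume $\delta=H_0/(t+1)<1$. Let $u=G_tg$ with $0\le g\le1$, let $b$ be a $\pi$-median of $u$, and put $A=\{u\ge b\}$. By the strong Markov property,
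$$u(v)\ge b\,\mathbb E_vq^{\tau_A}\ge(1-\delta)b.$$
Likewise $1-u(v)\ge(1-\delta)(1-b)$. So $u$ has oscillation at most $\delta$. The statement on powers follows by submultiplicativity.

(b) It suffices to treat scalar $g$. With $u=G_tg$,
$$S(g)=S(u)+u(v_0)-u(v_t)+\sum_{j<t}\big(u(v_{j+1})-Pu(v_j)\big).$$
The last sum is a martingale with variance $t(\|u\|_\pi^2-\|Pu\|_\pi^2)\le2tE$, where $E=\pi(u(I-P)u)$. Hence
$$\mathbb ES(g)^2\le\big(3\|u\|_\pi+\sqrt{2tE}\big)^2\le11(\|u\|_\pi^2+tE)=11\pi(gu).$$

(c) The operator $g\mapsto G_t^pg-\pi(g)$ has norm at most $2$ on $L^1(\pi)$, and at most $2^{1-p}$ on $L^\infty$ by (a). By interpolation, its norm on $L^2(\pi)$ is at most $2^{1-p/2}$. On centered functions, $(I-P)^{-1}=t\sum_{p\ge1}G_t^p$ therefore has norm at most $5t$.

For centered $g$ we have $G_sg=s^{-1}(I-P)^{-1}(g-G_sg)$, so $\|G_sg\|_\pi\le10(t/s)\|g\|_\pi$. Now apply (b). ∎

### A.2 The examples of Section 7

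*Hidden Markov models.* Let $(z_j)$ be the regime chain and $P_Z$ its transition matrix. Fix a nonempty $A$, and put $a(z)=\mathbb P(v_1\in A\mid z_0=z)$. Its stationary mean is $\pi(A)$, so the equation $u-P_Zu=a-\pi(A)$ has a solution.

Optional stopping at the hitting time of $z'$, together with $a\ge0$, gives $u(z)-u(z')\ge-\pi(A)\tau_{\rm reg}$. Since $\mathbb E\sum_{j<\tau_A}a(z_j)=1$, optional stopping at $\tau_A$ gives
$$1-\pi(A)\,\mathbb E\tau_A=u(z_0)-\mathbb Eu(z_{\tau_A})\ge-\pi(A)\tau_{\rm reg}.$$
Thus $H(\alpha)\le\tau_{\rm reg}+1/\alpha$.

*Tori.* Let $n=|\mathcal V|$. Constants here depend on $r$. For a suitable $s\asymp n^{2/r}\asymp\tau_{\rm mix}$, the standard heat kernel estimates give $P^j(v,w)\le Cj^{-r/2}$ for $1\le j\le s$, and $P^j(v,w)\ge1/(2n)$ for $j\ge s/2$.

The expected number of visits to $A$ in $s$ steps is thus at least $cs|A|/n$. Conditionally on a visit, it is at most $1+\sum_{j\ge1}\min\{1,C|A|j^{-r/2}\}\le C|A|^{2/r}$. So $\mathbb P_v(\tau_A\le s)\ge c\,\pi(A)^{1-2/r}$ for every $v$, and $H(\alpha)\le Cs\alpha^{2/r-1}$.

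## B. Lower bound: proof of Theorem 1

**The functions.** Let $\Psi(x)=0$ for $x\le1/2$ and $\Psi(x)=\exp(1-(2x-1)^{-2})$ otherwise. Let $\Phi(x)=\sqrt e\int_{-\infty}^xe^{-y^2/2}dy$. For $x\in\mathbb R^K$, with the convention $x(0)=1$, put
$$F=\sum_{i=1}^Kl_i,\qquad l_i(x)=\Psi(-x(i-1))\Phi(-x(i))-\Psi(x(i-1))\Phi(x(i)).$$
We use the following facts from Carmon et al. (2020); see also Arjevani et al. (2023, Lemma 2):

- $F$ is $152$-smooth and $F(0)-\inf F\le12K$;
- $\|\nabla F(x)\|\ge1$ whenever $x(K)=0$;
- $\Psi$, $\Phi$ and their derivatives are bounded.

Fix a smooth function $\chi$ with $\chi(0)=1$ that vanishes on $[1/8,\infty)$, and set $\psi_i(x)=l_i(x)\,\chi\big(\sum_{j\ge i}x(j)^2\big)$. Then $\|\nabla\psi_i\|\le C$. On the support of $\psi_i$ we have $|x(i-1)|\ge1/2$ and $\sum_{j\ge i}x(j)^2\le1/8$, so these supports are disjoint.

Let $z_i=\mathbf 1_B/\pi(B)$ for odd $i$ and $z_i=\mathbf 1_A/\pi(A)$ for even $i$. Define
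$$F_v=F+\sum_i(z_i(v)-1)\psi_i.$$
The $\pi$-average of $F_v$ is $F$, and the variance of $\nabla F_v(x)$ is at most $C/\alpha$.

Suppose $x$ is supported on the first $j$ coordinates. Then $l_i$ vanishes near $x$ for $i>j+1$. The cutoffs have zero derivative in the coordinates beyond $j$, and the cutoff in $\psi_{j+1}$ equals one. Therefore
$$\partial_iF_v(x)=0\quad(i>j+1),\qquad\partial_{j+1}F_v(x)=z_{j+1}(v)\,\partial_{j+1}l_{j+1}(x).\tag{4}$$

**Part 1.** Take $k=\lceil24+8T/h\rceil$, $K=2k$ and $\varepsilon^2=c\min\{\alpha\sigma^2,hL\Delta/T\}$. Put $\lambda=152\varepsilon/L$ and $f_v(x)=\varepsilon\lambda F_v(x/\lambda)$. Then $f$ is $L$-smooth. For $c$ small, the variance is at most $\sigma^2$, and $f(0)-\inf f\le1824K\varepsilon^2/L\le\Delta/2$. So Assumption 1 holds.

Let $\theta_1$ be the first time in $B$, $\theta_2$ the first later time in $A$, and so on alternately. By (4) and induction, $\mathcal M_s$ is supported on the first $j-1$ coordinates for $s\le\theta_j$.

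Each of the $k$ durations $\theta_{2i}-\theta_{2i-1}$ is at least $h$ with conditional probability at least $1/4$. The number of such durations thus dominates a binomial variable with parameters $(k,1/4)$. By Chebyshev's inequality, it is at least $k/8$ with probability at least $1-12/k\ge1/2$. On that event $\theta_K\ge T$, and so $\|\nabla f(x_T)\|\ge\varepsilon$.

**Part 2.** Write $\mathcal R=\mathcal R(T)$. Since $\mathcal R\le\sigma^2/2+H_0L\Delta/T\le\sigma^2/2+\mathcal R/4$, the number $\alpha=\mathcal R/(2\sigma^2)$ is at most $1/3$. The definition of $\mathcal R$ gives $H(\alpha)L\Delta/T\ge\mathcal R/2$. Hence $H:=H(\alpha)\ge2H_0$.

Let $A$ attain the maximum defining $H$, and put $B=\{v:\mathbb E_v\tau_A\ge H/2\}$. If $\pi(B^c)\ge1/2$, passing through $B^c$ would give $H<H_0+H/2\le H$. So $\pi(B)>1/2$.

For $v\in B$, the Markov property at time $\lfloor H/4\rfloor$ gives
$$H/2\le\mathbb E_v\tau_A\le H/4+H\,\mathbb P_v(\tau_A>H/4).$$
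Part 1 now applies with $h=H/4$. ∎

## C. Matching a segment: proof of Proposition 1

Fix $\alpha$ and $t\ge2H(\alpha)$. Write $G=G_t$ and $\ell_\alpha=\ln(6/\alpha)$. We first show that, outside a small set of states, segment averages fluctuate strongly in only a few directions. We then reproduce these fluctuations with the block.

### C.1 Removing a small set

Start the chain from $\pi$ and kill it with probability $1-q$ before each transition. Let $\operatorname{cap}(A)$ be the probability that it visits $A$. This set function is monotone and subadditive. If $\pi(A)\ge\alpha$, then $\operatorname{cap}(A)\ge\mathbb Eq^{\tau_A}\ge1/2$.

Choose $B$ maximal under inclusion among the sets with $\pi(B)<\alpha$ and $\operatorname{cap}(B)\le\pi(B)/(4\alpha)$. The empty set is one such set. Put $\mathcal V'=\mathcal V\setminus B$. Then
$$\operatorname{cap}(A)\ge\tfrac14\min\{1,\pi(A)/\alpha\}\qquad(A\subset\mathcal V').\tag{5}$$
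Indeed, $\operatorname{cap}(A)\ge\operatorname{cap}(A\cup B)-\operatorname{cap}(B)$. If $\pi(A\cup B)\ge\alpha$, this is at least $1/4$. Otherwise it is at least $\pi(A)/(4\alpha)$, by maximality.

### C.2 Counting slow directions

The next proof combines Maz'ya's level-set method with the Gaussian rounding used for higher-order Cheeger inequalities (Louis et al., 2012; see also Lee et al., 2012).

**Lemma 2.** Let $m$ take values in $(0,1]$ on $\mathcal V'$ and vanish on $B$, and let $\theta>0$. Suppose that $\pi(hGh)\ge\theta\,\pi(h^2/m)$ on a $k$-dimensional space of functions $h$ supported on $\mathcal V'$, with $0/0=0$. Then, with $C_0=5120$,
$$\theta\le C_0\ln(3k)\big(\alpha+\pi(m)/k\big).$$

*Proof.* Let $\nu$ be the measure $\nu_v=m_v\pi_v$. Since $qP$ is substochastic,
$$D(F-\lambda)_+\le\mathbf 1_{\{F>\lambda\}}DF\quad(\lambda\ge0),\qquad D\|U\|\le\|DU\|\tag{6}$$
pointwise, for scalar $F$ and vector-valued $U$.

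*Step 1: an inequality for $F\ge0$.* For $\lambda>0$, put $h=\mathbf 1_{\{F>\lambda\}}(DF)_+$. By (6), $(F-\lambda)_+\le Gh$. Along the killed chain, $Gh$ is a nonnegative supermartingale with initial mean $\pi(h)$. The maximal inequality gives $\operatorname{cap}(F\ge2\lambda)\le\pi(h)/\lambda$.

By (5), $\nu(F\ge2\lambda)\le4(\alpha+\nu(F>0))\operatorname{cap}(F\ge2\lambda)$. Integrating against $8\lambda\,d\lambda$ yields
$$\nu(F^2)\le32\big(\alpha+\nu(F>0)\big)\,\pi\big(F(DF)_+\big).\tag{7}$$

*Step 2: an embedding.* By Cauchy–Schwarz, $\nu((Gh)^2)\ge\theta^2\pi(h^2/m)$ on the given space. We can therefore choose $h_1,\dots,h_k$ in it such that the $Gh_i$ are orthonormal in $L^2(\nu)$.

Put $U=(Gh_1,\dots,Gh_k)$ and $R=\|U\|$. Then $\nu(R^2)=k$ and $\pi(\|DU\|^2/m)\le k/\theta^2$. Using $\pi(R\,DR)\ge0$, then (6) and Cauchy–Schwarz, we get
$$\pi\big(R(DR)_-\big)\le\pi\big(R(DR)_+\big)\le\pi(R\|DU\|)\le k/\theta.\tag{8}$$

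*Step 3: two Gaussian estimates.* Let $Z$ be standard normal with density $\phi$. Put $a=\sqrt{8\ln(3k)}\ge2$ and $I_j=\mathbb E(Z-a)_+^j$ for $j=1,2$. Integration by parts gives $\mathbb P(Z>a)=I_2+aI_1$. By Cauchy–Schwarz, $I_1^2\le(I_2+aI_1)I_2$, so $I_1\le(a+1)I_2$.

Next, if $Z,Z'$ are jointly standard normal with correlation $r$, then
$$\mathbb E\big[(Z-a)_+^2\mathbf 1_{\{Z'>a\}}\big]\le(4r^2+1/k)I_2.\tag{9}$$
This is clear for $|r|>1/2$. For $|r|\le1/2$ and $y>0$, Chernoff's bound with parameter $a/2$ gives $\mathbb P(Z'>a\mid Z=a+y)\le e^{-a^2/8+ay/4}$. The left side of (9) is then at most
$$e^{-a^2/8}\phi(a)\int_0^\infty y^2e^{-3ay/4-y^2/2}dy\le(4/3)^3e^{-a^2/8}I_2\le I_2/k,$$
by the substitution $y=4z/3$.

*Step 4: rounding.* Let $\xi$ be standard normal in $\mathbb R^k$, and put $F=(\xi\cdot U-aR)_+$. Set $X=\nu(F^2)$ and $Y=\nu(F>0)$. Then $\mathbb EX=kI_2$.

Where $R(v)=0$ we have $F(v)=0$. Elsewhere, put $Z_v=\xi\cdot U(v)/R(v)$. By (6), $(DF)_+\le|\xi\cdot DU|+a(DR)_-$. Also $\mathbb E\big[|\xi\cdot DU(v)|\,\big|\,Z_v\big]\le\|DU(v)\|(|Z_v|+1)$. With (8), this gives
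$$\mathbb E\,\pi\big(F(DF)_+\big)\le\big(I_2+(2a+1)I_1\big)k/\theta\le4a^2I_2k/\theta.$$
So (7) yields $\mathbb E[X/(\alpha+Y)]\le128a^2I_2k/\theta$.

Let $r_{vw}$ be the correlation of $Z_v$ and $Z_w$. Orthonormality gives $\sum_v\nu_vR(v)^2r_{vw}^2=1$ whenever $R(w)>0$. Summing (9) over states with $R>0$,
$$\mathbb E[XY]\le I_2\sum_{v,w}\nu_v\nu_wR(v)^2(4r_{vw}^2+1/k)\le5\pi(m)I_2.$$
Finally, $(\mathbb EX)^2\le\mathbb E[X/(\alpha+Y)]\ \mathbb E[X(\alpha+Y)]$ gives $\theta\le128a^2(\alpha+5\pi(m)/k)$. ∎

### C.3 Splitting the occupation density

For a stationary segment $S$, define its density $\omega$ by $S(g)=\pi(\omega g)$. Then $\mathbb E\omega=1$.

**Lemma 3.** Put $\beta=44C_0\ell_\alpha^2$. There is a decomposition $\omega\mathbf 1_{\mathcal V'}=\tilde\omega+e-\mathbf 1_B$, with $\tilde\omega$ and $e$ determined by $S$, such that for all $v$ and all vector-valued $g$,
$$\mathbb E\tilde\omega=1,\qquad\operatorname{Var}\tilde\omega(v)\le\beta,\qquad\mathbb Ee=0,\qquad\mathbb E\|\pi(eg)\|^2\le\beta\alpha\|g\|_\pi^2.$$

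*Proof.* All matrices are indexed by $\mathcal V'$. Let $\Sigma$ be the covariance matrix of $\omega$. Put $b=44C_0\ell_\alpha\alpha\le\beta\alpha$ and $\Lambda=b\operatorname{diag}(1/\pi_v)$. We claim that some matrix $Z\succeq0$ satisfies $\Sigma\preceq Z+\Lambda$ and $\max_vZ_{vv}\le\beta$.

The matrices satisfying the two semidefinite constraints form a convex set. By the minimax theorem, it suffices to find, for each probability vector $y^0$, such a matrix with $\sum_vy_v^0Z_{vv}\le30C_0\ell_\alpha^2$. Put $y_v=y_v^0+\pi_v$ and $Y=\operatorname{diag}(y)$, and take
$$Z=Y^{-1/2}\big(Y^{1/2}(\Sigma-\Lambda)Y^{1/2}\big)_+Y^{-1/2}.$$
This matrix satisfies both constraints. Moreover, $\sum_vy_vZ_{vv}$ is the sum of the positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $Y^{1/2}(\Sigma-\Lambda)Y^{1/2}$.

If $\lambda_k>0$, then by Lemma 1(b) there is a $k$-dimensional space of functions supported on $\mathcal V'$ on which
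$$11\pi(hGh)\ge\operatorname{Var}S(h)\ge b\,\pi(h^2/m),\qquad\text{where }\frac1{m_v}=1+\frac{\lambda_k\pi_v}{by_v}.$$
Here $\pi(m)\le\min\{1,2b/\lambda_k\}$. For $k\le\lceil1/\alpha\rceil$, Lemma 2 gives
$$4C_0\ell_\alpha\alpha=\frac b{11}\le C_0\ell_\alpha\Big(\alpha+\frac{\min\{1,2b/\lambda_k\}}k\Big).$$
This is impossible for $k=\lceil1/\alpha\rceil$. For smaller $k$, it gives $\lambda_k\le30C_0\ell_\alpha/k$. Summing over $k$ proves the claim.

Now let $W=Z(Z+\Lambda)^{-1}$. On $\mathcal V'$, put $\tilde\omega=1+W(\omega-1)$ and $e=(I-W)(\omega-1)$. On $B$, put $\tilde\omega=1$ and $e=0$. On $\mathcal V'$ the covariances satisfy
$$\operatorname{Cov}\tilde\omega\preceq Z(Z+\Lambda)^{-1}Z\preceq Z,\qquad\operatorname{Cov}e\preceq\Lambda(Z+\Lambda)^{-1}\Lambda\preceq\Lambda,$$
which gives the stated bounds. ∎

### C.4 Construction of the weights

Give $S$ the index $0$ and the segments of the block the indices $1,\dots,N$. Put $\eta=1/(1+\beta)$ and $\delta=\sqrt{\alpha/\eta}$. Choose $C_1$ large enough that $(1-\eta)^{N-1}\le\alpha$. Define functions on $\mathcal V$ by
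$$r_0=\tilde\omega_0,\qquad r_j=r_{j-1}(1-\eta\tilde\omega_j).$$
Since $\mathbb E(1-\eta\tilde\omega_j(v))^2\le(1-\eta)^2+\eta^2\beta=1-\eta$, independence gives
$$\mathbb Er_j(v)^2\le(1-\eta)^j/\eta\qquad\text{for every }v.\tag{10}$$

Let $Q(g)=\eta\sum_{j=1}^{N-1}S_j(r_{j-1}\mathbf 1_{\mathcal V'}g)$. Using Lemma 3 and $\eta r_{j-1}\tilde\omega_j=r_{j-1}-r_j$, we obtain
$$Q(g)-S_0(\mathbf 1_{\mathcal V'}g)=-\pi(e_0g)+\pi(\mathbf 1_Bg)-\pi(r_{N-1}g)+\eta\sum_{j=1}^{N-1}\pi(e_jr_{j-1}g)-\eta\sum_{j=1}^{N-1}\pi(\mathbf 1_Br_{j-1}g).$$
We bound these terms in root mean square.

- Each of the first three is at most $\delta\|g\|_\pi$.
- The fourth is a sum of martingale differences. By Lemma 3 and (10), its second moment is at most $\beta\alpha\|g\|_\pi^2\le\delta^2\|g\|_\pi^2$.
- The fifth is at most $\eta\sqrt\alpha\sum_{j\ge0}(1-\eta)^{j/2}\eta^{-1/2}\|g\|_\pi\le2\delta\|g\|_\pi$.

The total is at most $6\delta\|g\|_\pi$. In addition, $\mathbb E\|S_0(\mathbf 1_Bg)\|\le\sqrt\alpha\|g\|_\pi$ and $\mathbb ES_0(\mathbf 1_B)^2\le\alpha$. Therefore
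$$\mathbb E\|Q(g)-S_0(g)\|\le7\delta\|g\|_\pi,\qquad\mathbb E(1-Q(1))^2\le49\delta^2.$$

Give each entry $u$ of segment $j$, for $1\le j<N$, the weight $\eta r_{j-1}(u)\mathbf 1_{\mathcal V'}(u)/t$. Give each entry of segment $N$ the weight $(1-Q(1))/t$. The resulting vector $w^*$ lies in $\mathcal W$, and $w^*[g]=Q(g)+(1-Q(1))S_N(g)$. By Cauchy–Schwarz and (10),
$$\mathbb E\|w^*[g]-S_0(g)\|\le14\delta\|g\|_\pi,\qquad t\,\mathbb E\|w^*\|^2\le1+49\delta^2.$$
The difference $w^*[g]-S_0(g)$ is unchanged when $g$ is centered. Since $\delta\le C\sqrt\alpha\,\ell_\alpha$ and $\sqrt\alpha\,\ell_\alpha$ is bounded, the proposition follows. ∎

## D. Calibration: proof of Theorem 2

The number of segments is $KN+\sum_{a\le K}m(a)\le K(N+J)$. For the error bound, we start with a deterministic lemma.

**Lemma 4.** Fix a block, a segment $S$ and functions $g_1,\dots,g_K$. Write $w_a=w_a(S)$ and $\varphi_a=\mathcal E_a(w_a)$. Then, for $a'\le a$,
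$$\rho t\|w_a-w_{a'}\|^2\le\varphi_a-\varphi_{a'},\qquad\sum_{k=1}^K\|w_k[g_k]-S(g_k)\|\le\sqrt{2K}\,\varphi_K.$$

*Proof.* We have $\mathcal E_a\ge\mathcal E_{a'}$, and $\mathcal E_{a'}$ is $2\rho t$-strongly convex on $\mathcal W$. Hence
$$\varphi_a\ge\mathcal E_{a'}(w_a)\ge\varphi_{a'}+\rho t\|w_a-w_{a'}\|^2.$$

Put $d_k=\|w_k[g_k]-S(g_k)\|$ and $R^2=\sum_{i<k}\|w_k[g_i]-S(g_i)\|^2$. Since $\sqrt{R^2+d_k^2}\le\varphi_k\le\varphi_K$,
$$\varphi_k-\varphi_{k-1}\ge\mathcal E_k(w_k)-\mathcal E_{k-1}(w_k)=\sqrt{R^2+d_k^2}-R\ge\frac{d_k^2}{2\varphi_K}.$$
So $\sum_kd_k^2\le2\varphi_K^2$, and Cauchy–Schwarz concludes. ∎

**Reduction to one block.** Let $u'$ be a block of $N$ independent stationary segments, and $S'$ a further stationary segment. Take them independent of each other and of the whole run.

The block of round $k$ is independent of $(g_i,\mathcal D_i)_{i\le k}$. Replacing it by $u'$ in the formula for $\hat\mu_k$ therefore leaves $\mathbb E\|\hat\mu_k-\mu_k\|$ unchanged. From now on, all weights are computed on $u'$, while the $g_i$ and $\mathcal D_i$ remain those of the actual run. We write $\varphi_a$ for the optimal values associated with $(u',S')$.

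Condition on the run and apply Proposition 1 to the stacked function $(g_1,\dots,g_K)$, whose variance is at most $K\sigma^2$. This gives
$$\mathbb E\varphi_K\le\mathbb E\,\mathcal E_K(w^*)\le C\rho+C\sigma\sqrt{K\alpha}\ln(6/\alpha)\le C\rho.\tag{11}$$

**Decomposition.** Let $\bar w_a$ be the expectation of $w_a(S')$ over $S'$ alone. It depends only on $u'$ and $g_1,\dots,g_a$. Define
$$\xi_a=\frac1{m(a)}\sum_{S\in\mathcal D_a}\big(w_a(S)-w_{a^-}(S)\big)-(\bar w_a-\bar w_{a^-}),\qquad\Xi_k=\sum_{a\in I(k)}\xi_a.$$
By telescoping, $\hat w_k=\bar w_k+\Xi_k$.

**The term $\bar w_k$.** The expectation of $S'(g_k)$ over $S'$ is $\mu_k$. Jensen's inequality, Lemma 4 and (11) give
$$\sum_{k=1}^K\mathbb E\|\bar w_k[g_k]-\mu_k\|\le\sqrt{2K}\,\mathbb E\varphi_K\le C\rho\sqrt K.\tag{12}$$

**The term $\Xi_k$.** Condition on $u'$ and on the run up to the choice of $g_a$. The segments of $\mathcal D_a$ are then independent copies of $S'$, and $\xi_1,\dots,\xi_{a-1}$ are determined. So $(\xi_a)$ is a martingale difference sequence, and Lemma 4 gives
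$$\rho t\,\mathbb E\|\xi_a\|^2\le\frac{\mathbb E[\varphi_a-\varphi_{a^-}]}{m(a)}.$$

An index $a$ belongs to $I(k)$ exactly when $a\le k<a+m(a)$. The intervals $(a^-,a]$ with a given value of $m(a)$ are disjoint, and there are at most $J$ such values. Consequently,
$$\rho t\sum_{k=1}^K\mathbb E\|\Xi_k\|^2\le\sum_{a=1}^K\mathbb E[\varphi_a-\varphi_{a^-}]\le J\,\mathbb E\varphi_K\le CJ\rho.$$

The entries of $\Xi_k$ sum to zero, so
$$\|\Xi_k[g_k]\|\le\|\Xi_k\|\Big(\sum_s\|g_k(u'_s)-\mu_k\|^2\Big)^{1/2}.$$
This holds pathwise, so the dependence of $g_k$ on the earlier collections $\mathcal D_a$ does no harm. Since $u'$ is independent of $g_k$, the sum in parentheses has expectation at most $Nt\sigma^2$. By Cauchy–Schwarz,
$$\sum_{k=1}^K\mathbb E\|\Xi_k[g_k]\|\le C\sigma\sqrt{KNJ}.$$
Adding (12) and dividing by $K$ proves the theorem. ∎

## E. MC-CAL: proof of Theorem 3

The condition on $T$ ensures that $\kappa\ge cT/\ell^6$ and $\kappa\ge4H_0$. It suffices to prove, for each $\alpha\in(0,1/2]$, that
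$$\mathbb E\|\nabla f(\hat x_T)\|^2\le C\ell^4\big(\alpha\sigma^2+H(\alpha)L\Delta/\kappa\big).\tag{13}$$

We may assume $\alpha\ge1/T$, because $H$ is nonincreasing and $\sigma^2\le L\Delta$. We may also assume $4H(\alpha)\le\kappa$. Otherwise the bracket in (13) is at least $L\Delta/4$, whereas at $\alpha=1/2$ it is at most $L\Delta$.

**A good segment length.** Put $t_0=\max\{2H(\alpha),\ \kappa\alpha\sigma^2/(L\Delta)\}$, so that $2\le t_0\le\kappa/2$. Let $t$ be the power of two in $[t_0,2t_0)$. The algorithm tries this length, and $K=\lfloor\kappa/t\rfloor$ satisfies
$$K\alpha\sigma^2\le L\Delta,\qquad\frac{L\Delta}{K}\le4\alpha\sigma^2+\frac{8H(\alpha)L\Delta}{\kappa}.\tag{14}$$
Since $\ln(6/\alpha)\le\ell$, the parameters $t,N,\rho$ meet the conditions of Theorem 2.

**One run.** Suppose first that the segments are independent and stationary, and ignore the end of the window. With $\gamma=\sqrt{\Delta/(LK)}$, smoothness gives the usual inequality for normalized steps,
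$$f(x_{k+1})\le f(x_k)-\gamma\|\nabla f(x_k)\|+2\gamma\|\hat\mu_k-\nabla f(x_k)\|+L\gamma^2/2.$$
Sum over $k$ and apply Theorem 2. The candidate $x$ then satisfies $\mathbb E\|\nabla f(x)\|\le\varepsilon$, where $\varepsilon=C\ell^2\sqrt{L\Delta/K}$. So $\|\nabla f(x)\|\le4\varepsilon$ with probability at least $3/4$.

In the actual run, Lemma 1(a) shows that each segment has a conditional law within $2^{-\ell}$ of the stationary one. There are at most $T$ segments, so their joint law is within $1/8$ of the product law. The expected duration is at most $K(N+\ell)(\ell+1)t\le T_1/8$, so the window ends first with probability at most $1/8$.

Thus, given the past, each run with this $t$ produces a candidate with $\|\nabla f(x)\|\le4\varepsilon$ with probability at least $1/2$. At least one does so with probability at least $1-2^{-M}$.

**Selection.** We have $T_1\ge1024\kappa$, so $s\ge16t$ and $t/s\le1/K$. Fix a candidate $x$ and a window of step 2, and condition on the past.

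- By Lemma 1(a), the segment's law is within $1/32$ of the stationary one.
- By Markov's inequality, the window ends first with probability at most $1/63$.
- By Lemma 1(c), a stationary segment estimates $\nabla f(x)$ within $30\sigma/\sqrt K$, except with probability at most $1/8$.

Each record is therefore within $30\sigma/\sqrt K$ of $\|\nabla f(x)\|$ with conditional probability at least $3/4$. By Hoeffding's inequality, so is the median, except with probability $e^{-M/8}$. There are at most $\ell M$ candidates. Hence, outside an event of probability at most $2^{-M}+\ell Me^{-M/8}\le C/T^2$,
$$\|\nabla f(\hat x_T)\|\le4\varepsilon+60\sigma/\sqrt K\le C\ell^2\sqrt{L\Delta/K}.$$

Finally, every candidate lies within $\sqrt{T\Delta/L}$ of $x_0$, and $\|\nabla f(x_0)\|^2\le2L\Delta$. So $\|\nabla f(\hat x_T)\|^2\le9TL\Delta$ always, and the exceptional event contributes at most $CL\Delta/T$ to the expectation. Together with (14), this proves (13). ∎
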